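\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\val}{\operatorname{val}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\case}[1]{\par\smallskip\noindent\texttt{Case #1}\ }

\title{A Trichotomy for Tron on Graphs with Finitely Many Forbidden Subgraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine by what factor the second player can win the game Tron in every
infinite class of graphs defined by finitely many forbidden subgraphs, not
necessarily induced. On graphs with at most $n$ vertices the answer is
$\Theta(1)$, $\Theta(n/\log n)$ or $\Theta(n)$, and an explicit list of forests
decides which. For maximum degree at most $\Delta$, where $3\le\Delta\le n$, the
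answer is $\Theta(n\log\Delta/\log n)$, also among planar graphs. The order
$\sqrt n$, which Miltzow conjectured for all planar graphs, is the right one for
planar graphs without three disjoint claws.
\end{abstract}

\section{Introduction}

Tron is the graph version of the light cycle race from the film of the same name.
First Alice and then Bob choose distinct start-vertices in an undirected graph.
From then on they alternate, Alice first. A move is a step from one's current
vertex to a neighbor that nobody has visited. A player who can move must do so,
and a player who cannot is skipped. When both are stuck, each scores the number of
vertices he or she has visited.

The game was first studied by Bodlaender \cite{Bod} and by Bodlaender and Kloks
\cite{BK}, who were interested in its complexity. Miltzow \cite{Mil} raised the
extremal question: how large can Bob's score divided by Alice's score be under
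optimal play? He showed that this ratio is at most $2$ on trees. In contrast, on a
graph that he called the \emph{visage}, Bob takes all but a constant number of the
$n$ vertices. Miltzow asked which graph classes admit such constructions. He found
$k$-connected ones. For planar graphs he reached the ratio $\Theta(\sqrt n)$ and
conjectured that it cannot be improved. Later Hoske, Rollin, Ueckerdt and Walzer
\cite{HRUW} determined Bob's largest additive lead on weighted trees.

We answer Miltzow's question for all classes defined by finitely many forbidden
subgraphs, each with at least one edge. The largest ratio in such a class is
$\Theta(1)$, $\Theta(n/\log n)$ or $\Theta(n)$, and a finite test tells which
(theorem~\ref{thm:main}). For a single forbidden graph $H$ the answer reads as
follows. Suppose that $H$ is a forest with at most two vertices of degree three or
more, and that no component contains two of them. Then the ratio is $\Theta(1)$ if
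$H$ has maximum degree at most three, and $\Theta(n/\log n)$ otherwise. For every
other $H$ it is $\Theta(n)$.

Classifications over such classes are known for many algorithmic problems, see
Johnson et al.\ \cite{JMO}. For the cop number, Joret, Kami\'nski and Theis
\cite{JKT} treated one forbidden subgraph. In those results the dividing line is
whether some disjoint union of paths and subdivided claws is forbidden. Tron
behaves differently. Forbidding two disjoint claws bounds the ratio, forbidding
three leaves it linear, and there is an intermediate order of growth.

We also find the order $\Theta(n\log\Delta/\log n)$ for every degree bound
$3\le\Delta\le n$, and attain it with planar graphs (theorem~\ref{thm:degree}).
So the planar conjecture fails already at maximum degree three. If all forbidden
graphs are connected, planarity does not change the order at all. For arbitrary
finite families, $\sqrt n$ turns out to be the \emph{smallest} unbounded order
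that the planar members of the class can have
(theorems~\ref{thm:planar} and~\ref{thm:claws}).

Two ideas are borrowed. From the visage \cite{Mil} we take Bob's tactic of waiting
behind a second entrance until Alice has committed to a direction. Avoiding small
subgraphs by subdividing edges is standard, see \cite{JMO,JKT}. All proofs are
self-contained, and we make no attempt to optimize constants. Our constructions
favor Bob, while our upper bounds limit the advantage of either player.

\section{Basic Observations}

This section fixes the notation and gives the survival strategy behind our upper
bounds. Graphs are finite and simple, and subgraphs need not be induced. The length
of a path is its number of edges, and $d$ denotes distance. A \emph{branch vertex}
has degree at least three, a \emph{spider} is a tree with at most one branch
vertex, and a \emph{claw} is $K_{1,3}$. In \emph{round} $t\ge1$ the players make
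their $t$-th moves. The choice of a start-vertex does not count as a move.

\begin{definition}
Let $A$ and $B$ be the final scores of Alice and Bob. The \emph{value} $\val(G)$
is the ratio $B/A$ when Alice plays to minimize it and Bob to maximize it. For a
class $\cG$, let $\val_{\cG}(n)$ be the largest value of a graph in $\cG$ with at
least $2$ and at most $n$ vertices.
\end{definition}

Suppose that a longest path of $G$ has $L$ vertices and that each player has a
strategy to make at least $R\ge0$ moves. Since nobody scores more than $L$,
\begin{equation}\label{eq:survive}
\frac{R+1}{L}\le \val(G)\le\frac{L}{R+1}.
\end{equation}
So we look for ways to stay alive. The first is the obvious one, which is also
used in \cite{HRUW}.

\begin{lemma}[Race]\label{lem:race}
Let one player start at $x_0$ and the other at $v$, and let $x_0,\dots,x_t$ be a
path. If $d_{G-x_0}(v,x_i)>i$ for $1\le i\le t$, then the player at $x_0$ can
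traverse this path. For Alice, $d_{G-x_0}(v,x_i)\ge i$ suffices. In particular, if
Alice starts at $u$ and $d(u,x)\le d(v,x)$, she can traverse any shortest path from
$u$ to $x$.
\end{lemma}

\begin{proof}
Before a player's $i$-th move the opponent has made at most $i$ moves, and at most
$i-1$ if the opponent is Bob. On a shortest path from $u$ to $x$ we have
$d(v,x_i)\ge d(v,x)-(d(u,x)-i)\ge i$.
\end{proof}

\begin{lemma}[Center]\label{lem:center}
Let $P$ be a path in $G$ and $R\ge1$ an integer. If every vertex of $G$ has
distance more than $3R$ from some vertex of $P$, then each player can make $R$
moves.
\end{lemma}

\begin{proof}
The hypothesis implies that $P$ has length more than $3R$. Bob starts on $P$ at
distance more than $3R$ from Alice and walks along $P$ in the longer direction.
Lemma~\ref{lem:race} applies to his first $R$ steps.

Alice starts at a vertex $u$ that minimizes $\max_{x\in P}d(u,x)$. Call the minimum
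$\rho$, so $3R<\rho<\infty$, and let Bob start at $v$. If $d(u,v)\ge2R$, she can
follow any shortest path of length $R$ from $u$. Otherwise the choice of $u$ gives
an $x\in P$ with $d(v,x)\ge\rho\ge d(u,x)$. She can walk to $x$ by
lemma~\ref{lem:race}, and $d(u,x)\ge d(v,x)-d(u,v)>R$.
\end{proof}

A single vertex of large degree can make all distances small. The next lemma shows
that one such vertex is harmless. This is sharp, since the visage has only two.

\begin{lemma}[Small balls]\label{lem:balls}
Let $R\ge1$ be an integer, $P$ a path in $G$ with $L\ge16R$ vertices, and $Z$ a set
of at most one vertex. If every ball of radius $4R$ in $G-Z$ contains at most $L/4$
vertices of $P$, then each player can make $R$ moves in $G$.
\end{lemma}

\begin{proof}
By lemma~\ref{lem:center} we may assume that some vertex $c$ is within distance
$3R$ of all vertices of $P$. Then $Z$ is not empty, say $Z=\{z\}$. Moreover, all but
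at most $L/4$ vertices of $P$ are within distance $3R$ of $z$. This is clear if
$c=z$. Otherwise, for all but at most $L/4$ vertices of $P$, the shortest paths
from $c$ pass through $z$.

We claim that a player who starts at $z$ can make $R$ moves. Let the opponent start
at $v$. Discard from $P$ the vertices at distance more than $3R$ from $z$, those
within distance $4R$ of $v$ in $G-z$, the vertex $z$, and the components of $P-z$
with at most $2R$ vertices. These are at most $L/2+4R+1<L$ vertices, so some vertex
$x$ remains. Let $P'$ be a subpath of $P-z$ with $2R+1$ vertices that contains $x$.
The player follows a shortest path from $z$ to $x$ until it first meets $P'$, and
then follows $P'$ in the longer direction. This route has length at least $R$. In
$G-z$, each of its vertices other than $z$ is within distance $3R$ of $x$, and hence
at distance more than $R$ from $v$. Lemma~\ref{lem:race} proves the claim.

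It remains to give Bob a strategy when Alice starts at $z$. A longest component of
$P-z$ has more than $L/4$ vertices, so it satisfies the hypothesis of
lemma~\ref{lem:center} in $G-z$. Bob plays Alice's strategy from that lemma in
$G-z$, and regards her first move as the opponent's choice of a start-vertex. If she
has no first move, he follows a shortest path of length $R$ undisturbed.
\end{proof}

\section{Extremal Question}

We give two families of graphs that are good for Bob. In both he may start on a
\emph{loop}, by which we mean a cycle that shares exactly one vertex $z$ with the
rest of the graph. If he starts next to $z$, he can look at Alice's first move and
then decide whether to be at $z$ at once or only after walking around the loop.
Alice cannot start there profitably, because Bob would start at $z$ and lock her in.

\subsection{Two Hubs}

The first family is a variant of the visage. Its two hubs are far apart, and the
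lengths of its spokes can be prescribed.

\begin{example}[wheel]\label{ex:wheel}
Let $k\ge2$ and $1\le\ell_1,\ell_2\le D$. The \emph{rim} is a cycle of length $40kD$
on which we mark $2k$ vertices, the \emph{feet}, at spacing $20D$. The feet are
joined alternately to two new vertices $z_1$ and $z_2$, the \emph{hubs}, by paths
called \emph{spokes}. The spokes of $z_i$ have length $\ell_i$. We join the hubs by a
path of length $8D$, the \emph{link}, and attach a loop of length $7D+1$ to each
hub. This graph has $O(kD)$ vertices. Bob can ensure $A\le30D$ and $B\ge15kD$.
\end{example}

\begin{proof}
Call Alice \emph{trapped} if she is stuck or confined to the interior of a single
spoke, loop or link. Call her \emph{running} if she is not stuck, her last move was
along the rim, and both hubs have been visited. In a first phase Bob reaches a hub
by round $8D$, using only vertices of the link and the loops. At that time Alice
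will be trapped or running, and unable to visit any foot of Bob's hub before round
$10D$.

\case{1} Alice starts on a loop, but not at its hub. Bob starts at that hub, and she
is trapped.

\case{2} Alice starts inside a spoke or on the rim. We may assume that this spoke,
or a foot nearest to her along the rim, belongs to $z_1$. Bob starts at $z_1$,
crosses the link and reaches $z_2$ in round $8D$. Without $z_1$, Alice needs at least
$10D$ moves to reach a foot of $z_2$. So in round $8D$ she is running or trapped in a
spoke of $z_1$.

\case{3} Alice starts on the link, possibly at a hub. We may assume that she is at
most $4D$ steps from $z_1$ along the link. Bob starts on the loop of $z_2$, next to
$z_2$. If she starts at an inner vertex of the link and moves towards $z_2$, he
takes $z_2$ and she is trapped. Otherwise he walks around the loop and reaches $z_2$
in round $7D$. She is at $z_1$ after at most $4D$ moves. She needs at least $8D$
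moves to reach $z_2$, and more than $20D$ to reach one of its feet. So in round $7D$
she is trapped in the loop of $z_1$ or in the link, or she has descended a spoke and
is running.

\smallskip
Now comes the second phase. If Alice is trapped, she gets at most $12D$ vertices,
and those on the rim form a subpath with at most $9D$ vertices. Bob descends a spoke
and follows the rim in the longer direction. He gets at least
$(40k-9)D/2\ge15kD$ vertices.

If she is running, let $b$ be the first foot of $z_2$ ahead of her. Bob reaches $b$
by round $9D$, before she does, and continues along the rim in her direction. Her
route from her start-vertex to $b$ has length at most $30D$. Her only alternative is
to turn into a spoke of $z_1$ in case~2, which gives her at most $11D$ vertices. So
$A\le30D$ and $B\ge40kD-30D\ge15kD$.
\end{proof}

As in \cite{Mil}, cutting the cycle makes the graph planar, at the price of a square
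root.

\begin{example}[cut wheel]\label{ex:cut}
Delete one rim edge of the wheel. The resulting graph is planar, and for fixed $D$
its value is $\Omega(\sqrt k)$.
\end{example}

\begin{proof}
Draw the rim on a horizontal line, with $z_1$ above it and $z_2$ below it, and lead
the link around one end. This shows planarity.

Let $N=40kD$ be large. Bob plays the first phase as on the uncut wheel. This is
possible because he does not use the rim, and Alice only loses options. If she is
then running with at least $\sqrt N$ rim vertices ahead of her, he cuts her off as
before, so $A\le30D$ and $B\ge\sqrt N-30D$. Otherwise all rim vertices that she has
visited or can still reach lie in one subpath with at most $\sqrt N+9D$ vertices,
and $A\le\sqrt N+O(D)$. Bob enters the longer remaining piece of the rim within
$40D$ steps of one of its ends and walks to the other end. Then $B\ge N/3$. In both
cases $B/A=\Omega(\sqrt N)$.
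\end{proof}

\subsection{Bounded Degree}

To bound the degree we replace the hubs by trees. To get a planar graph we drop the
link. Then Bob can no longer stop Alice from damaging the rim in two places, so we
supply a second rim. He crosses over to hers, cuts her off, and returns to his own.

\begin{example}[ladder]\label{ex:ladder}
Let $T$ be a rooted tree of depth at most $D$ with $k\ge2$ leaves. For $i=1,2$ take a
copy $T_i$ with root $z_i$ and leaves $b_i^1,\dots,b_i^k$, numbered from left to
right in a plane drawing. We add the following parts.
\begin{itemize}
\item At each $b_i^j$ attach two paths of length $D$, ending in the \emph{ports}
$a_i^j$ and $c_i^j$. The path from $a_i^j$ through $b_i^j$ to $c_i^j$ is a
\emph{platform}. Let $U_i$ be the tree formed by $T_i$ and its platforms.
\item Join $c_i^j$ to $a_i^{j+1}$, with $j$ taken modulo $k$, by a path of length
$40D$, an \emph{arc}. The arcs and platforms with index $i$ form a cycle $C_i$.
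\item Join $a_1^j$ to $a_2^j$, and $c_1^j$ to $c_2^j$, by paths of length $16D$, the
\emph{rungs}.
\item Attach a loop of length $13D+1$ to each root.
\end{itemize}
This graph is planar and has at most $140kD$ vertices. Bob can ensure $A\le70D$ and
$B\ge40kD$, so its value is at least $k/2$.
\end{example}

\begin{proof}
Draw $C_1$ inside $C_2$ with the rungs between them, $T_1$ inside $C_1$ and $T_2$
outside $C_2$. The number of vertices is at most
$2(kD+1)+4kD+80kD+32kD+26D\le140kD$.

The tree $U_i$ has depth at most $2D$, so its paths have length at most $4D$. Each
port is an end of exactly one arc and one rung. We say that Bob \emph{closes} a port
of $U_i$ if he walks from $z_i$ down to it, which takes at most $2D$ moves, and then
leaves along its arc and goes around $C_i$. In every case below he goes around a
cycle $C_i$ that Alice never touches and traverses all its arcs. This gives him at
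least $40kD$ vertices.

\case{1} Alice starts on a loop, but not at its root. Bob starts at that root and
closes any port.

\case{2} Alice starts inside an arc, say of $C_1$. Bob starts at an end of this arc
that is nearest to her along the arc, and walks through $U_1$ to the other end. He
needs at most $4D$ moves and she needs at least $20D$, so she is confined to the
arc. Then he takes the rung and goes around $C_2$.

\smallskip
By symmetry we may now assume that Alice starts in $U_1$, or inside a rung at most
$8D$ steps from $U_1$. Bob starts on the loop of $z_2$, next to $z_2$.

\case{3} Alice starts inside a rung and moves towards $U_2$. Bob takes $z_2$ and
closes the port of that rung. He is there by round $2D+1<8D$, so she is confined to
the rung.

\smallskip
In all other cases Bob walks around the loop and reaches $z_2$ in round $13D$. Alice
is in $U_1$ after at most $8D$ moves and leaves it by round $12D+1\le13D$. She cannot
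reach $U_2$ before round $16D$. So Bob, standing on $z_2$, knows how she has left
$U_1$.

\case{4} She has entered the loop of $z_1$ or a rung. For the loop Bob closes any
port. For a rung he closes its port in $U_2$, which he reaches by round $15D$.

\case{5} She has entered an arc whose far end $y$ lies on a platform that she has
already touched. Let $b_1^j$ be the middle of that platform. Her path in $U_1$ ended
on a different platform, so it contains $b_1^j$. If $y$ is still free, she can
continue from $y$ only into the dead end between $y$ and $b_1^j$, or into the rung at
$y$. Bob closes the port of that rung in $U_2$.

\case{6} She has entered an arc whose far end lies on an untouched platform, say the
one from $a_1^j$ to $c_1^j$. Then both rungs at this platform are untouched as well.
Bob walks down to $a_2^j$, crosses the rung to $a_1^j$ and traverses the platform. He
reaches $c_1^j$ by round $13D+2D+16D+2D<40D$, while Alice is still inside the arc.
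So she is confined to it. He returns over the other rung to $c_2^j$, leaves along
the arc there and goes around $C_2$.

\smallskip
In no case does Alice get more than $1+8D+4D+40D+16D\le70D$ vertices.
\end{proof}

\begin{theorem}\label{thm:degree}
Let $3\le\Delta\le n$. The largest value of a graph with at most $n$ vertices and
maximum degree at most $\Delta$ is $\Theta(n\log\Delta/\log n)$, with absolute
constants. The same holds for planar graphs.
\end{theorem}

\begin{proof}
We may assume that $n$ is large. Put $D=1+\lceil\log n/\log(\Delta-1)\rceil$ and
$k=\lfloor n/(140D)\rfloor$. There is a tree $T$ with $k$ leaves and depth at most $D$
in which the root has one child and every other vertex has at most $\Delta-1$
children. Its ladder is planar, has maximum degree at most $\Delta$ and at most $n$
vertices, and has value at least $k/2=\Omega(n\log\Delta/\log n)$.

Conversely, let $G$ have maximum degree at most $\Delta$ and a longest path with $L$
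vertices. We may assume $L\ge8$. A ball of radius $r$ has at most $(\Delta+1)^r$
vertices. Let $R\ge0$ be the largest integer with $(\Delta+1)^{4R}\le L/4$. Each
player can make $R$ moves, trivially if $R=0$ and by lemma~\ref{lem:balls} otherwise.
By \eqref{eq:survive},
$\val(G)=O(L\log\Delta/\log L)=O(n\log\Delta/\log n)$.
\end{proof}

\section{Classification Question}

From now on $\cG$ is the class of all graphs that contain no member of a given
finite family as a subgraph. Every forbidden graph has at least one edge, since
otherwise $\cG$ is finite. We fix $h\ge3$ such that every forbidden graph has at most
$h$ vertices. Constants may depend on $h$.

We first define the forests that decide the value of $\cG$. Then we show that graphs
without these forests have small balls in the sense of lemma~\ref{lem:balls}, and
deduce the trichotomy. Planar graphs are treated last.

\begin{definition}
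A \emph{tripod} is a spider with three legs of length $h$. Let $Y$ be the disjoint
union of $h$ tripods.

An \emph{$\ell$-rake} consists of a \emph{hub} and $h$ \emph{teeth}, which are
disjoint apart from the hub. Each tooth consists of a path of length $2h$ and a
\emph{spoke} of length $\ell$ that joins the middle vertex of this path to the hub.
The \emph{$\infty$-rake} arises from the $(2h+1)$-rake by deleting the middle edge of
every spoke. It is the disjoint union of $Y$ and a spider with $h$ legs of length $h$.

For $\ell_1,\ell_2\in\{1,\dots,2h,\infty\}$, the \emph{double rake}
$W(\ell_1,\ell_2)$ is the disjoint union of an $\ell_1$-rake and an $\ell_2$-rake.
\end{definition}

\subsection{Forbidden Subgraphs}

Let $P$ be a path in a graph $G$ and $m$ an integer. Call a vertex $v$ \emph{heavy}
if there are $m$ paths from $v$ to $P-v$, any two of which share only $v$.

\begin{lemma}[Two heavy vertices]\label{lem:heavy}
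If $m$ is large enough in terms of $h$, then every graph with two heavy vertices
contains a double rake.
\end{lemma}

\begin{proof}
Let $z_1$ and $z_2$ be heavy. Stop each of the $m$ paths from $z_i$ at its first
vertex in $P-z_i$. Discard the at most $2h$ paths that end fewer than $h$ steps along
$P$ from an end of $P$. The \emph{type} of a path is its length if this is at most
$2h$, and $\infty$ otherwise. At least $(m-2h)/(2h+1)$ of the remaining paths from
$z_i$ have a common type $\ell_i$, and we keep only those.

To a kept path $Q$ with end $x$ we assign a \emph{piece}. It contains the $2h+1$
vertices of the subpath of $P$ centered at $x$. If the type is finite, it also
contains all inner vertices of $Q$. Otherwise it contains the first $h$ and the last
$h$ inner vertices of $Q$. A piece has at most $4h+1$ vertices, and every vertex of
$G$ lies in at most $2h+1$ pieces of $z_i$.

Choose greedily $h$ pieces of $z_1$ and $h$ pieces of $z_2$ that are pairwise disjoint
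and avoid $z_1$ and $z_2$. At each step at most $2+2h(4h+1)$ vertices have to be
avoided, and each of them rules out at most $2h+1$ candidates. So the choice is
possible for large $m$. The chosen pieces form the teeth of a copy of
$W(\ell_1,\ell_2)$.
\end{proof}

We fix such an $m$, with $m\ge11$.

\begin{lemma}[Growth]\label{lem:growth}
Let $Z$ be the set of heavy vertices. A ball of radius $r$ in $G-Z$ contains at most
$m^r$ vertices of $P$. If $G$ does not contain $Y$, it contains at most $K(r+1)$
vertices of $P$, where $K\ge1$ depends only on $h$.
\end{lemma}

\begin{proof}
Take a breadth-first search tree in $G-Z$, rooted at the center of the ball. Let $T$
consist of the root and the tree paths from the root to the vertices of $P$ in the
ball. The subtree of $T$ at any non-root vertex meets $P$. As no vertex of $T$ is
heavy, each has fewer than $m$ children. Thus $T$ has at most
$\sum_{i\le r}(m-1)^i\le m^r$ vertices.

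Now suppose that $G$ does not contain $Y$. Let $T'$ be the subtree formed by the root
and all vertices that have a descendant $h$ levels below them. Every vertex of $T$ is
at most $h$ levels below a vertex of $T'$, so $|V(T)|\le m^h|V(T')|$. Call a vertex a
\emph{fork} if it has at least two children in $T'$. A fork of depth at least $h$ is
the center of a tripod in $T$, with one leg going up and two going down. Two such
tripods are disjoint if their centers have distance more than $2h$ in $T$.

A ball of radius $2h$ in $T$ has at most $M=(m+1)^{2h}$ vertices. From $hM$ forks of
depth at least $h$ we could therefore choose greedily the centers of $h$ disjoint
tripods. At most $M$ forks have smaller depth. So there are fewer than $(h+1)M$
forks, and $T'$ has at most $m(h+1)M$ leaves. Its depth is at most $r$, and the lemma
follows with $K=m^{h+1}(h+1)M$.
\end{proof}

\begin{theorem}[Trichotomy]\label{thm:main}
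Let $\cG$ be defined by finitely many forbidden subgraphs, each with at least one
edge and at most $h$ vertices, where $h\ge3$.
\begin{enumerate}
\item[(a)] If some double rake belongs to $\cG$, then $\val_{\cG}(n)=\Theta(n)$.
\item[(b)] If $Y$ belongs to $\cG$ but no double rake does, then
$\val_{\cG}(n)=\Theta(n/\log n)$.
\item[(c)] If neither $Y$ nor any double rake belongs to $\cG$, then
$\val_{\cG}(n)=\Theta(1)$.
\end{enumerate}
In each case the upper bound also holds for Alice's ratio $1/\val(G)$.
\end{theorem}

\begin{proof}
We begin with the upper bounds. In (a) there is nothing to prove. In (b) and (c) let
$G\in\cG$ have at most $n$ vertices, and let $P$ be a longest path, with $L$ vertices.
We may assume $L\ge8$. As $\cG$ is closed under subgraphs, $G$ contains no double
rake. By lemma~\ref{lem:heavy} the set $Z$ of heavy vertices has at most one element.

In (b) let $R$ be the largest integer with $m^{4R}\le L/4$. In (c) let
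$R=\lfloor L/(20K)\rfloor$. If $R\ge1$, then $L\ge16R$, and by
lemma~\ref{lem:growth} every ball of radius $4R$ in $G-Z$ contains at most $L/4$
vertices of $P$. So each player can make $R$ moves, by lemma~\ref{lem:balls} or
because $R=0$. By \eqref{eq:survive}, both $\val(G)$ and $1/\val(G)$ are at most
$L/(R+1)$. This is $O(n/\log n)$ in (b) and at most $20K$ in (c).

For the lower bounds we use the following remark. If $W\in\cG$ and every subgraph of
$G$ with at most $h$ vertices embeds in $W$, then $G\in\cG$.

\case{(a)} Let $W(\ell_1,\ell_2)\in\cG$. Take the wheel with $D=2h+1$ and spoke
lengths $\ell_1,\ell_2$, where $\infty$ stands for the length $2h+1$. It has $O(k)$
vertices and value at least $k/2$. So it suffices to embed each of its subgraphs $F$
with at most $h$ vertices in $W(\ell_1,\ell_2)$.

Let $W^*$ consist of all spokes and the rim subpaths of length $2h$ centered at the
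feet, without the middle edges of the spokes of type $\infty$. This is
$W(\ell_1,\ell_2)$, except that each rake has $k$ teeth. A component of $F$ that
contains a hub or a foot lies in $W^*$, apart from at most three paths that hang at a
hub and run into the link or the loop. Every other component of $F$ is a path. A
tooth contains a path of length $h$ starting at the hub, and also one avoiding the
hub. So we can add a new tooth to $W^*$ for each hanging path and for each of the
other components, and move that path there. The resulting copy of $F$ meets at most
$h$ teeth outside the hubs. Hence $F$ embeds in $W(\ell_1,\ell_2)$.

\case{(b)} Let $q=1+\lceil\log_2 n\rceil$, $D=hq$ and $k=\lfloor n/(140D)\rfloor$.
Take a tree with $k$ leaves and depth at most $q$ in which the root has one child and
every other vertex has at most two. Replace each edge by a path of length $h$, and
build the ladder on the result. It has at most $n$ vertices and value
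$\Omega(n/\log n)$. Its maximum degree is three, its branch vertices have pairwise
distance at least $h$, and its cycles are longer than $h$. So a subgraph with at most
$h$ vertices has at most $h$ components, each contained in a tripod. It therefore
embeds in $Y$.

\case{(c)} Two isolated vertices form a graph in $\cG$ of value $1$.
\end{proof}

\begin{corollary}\label{cor:single}
Let $\cG$ be defined by one forbidden subgraph $H$ with at least one edge. If $H$ is a
disjoint union of spiders with at most two branch vertices in total, then
$\val_{\cG}(n)$ is $\Theta(1)$ when $H$ has maximum degree at most three, and
$\Theta(n/\log n)$ otherwise. For every other $H$ it is $\Theta(n)$.
\end{corollary}

\begin{proof}
A union of spiders with at most two branch vertices and at most $h$ vertices embeds
in every double rake. Indeed, put the branch vertices on the hubs, and use one tooth
for each leg and each path component. Conversely, let $H$ embed in every double rake.
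Its components are spiders, because those of $W(\infty,\infty)$ are. Deleting the hubs
from $W(1,1)$ leaves only paths, so at most two components of $H$ have a branch
vertex. Finally, a union of spiders with at most $h$ vertices embeds in $Y$ exactly if
its maximum degree is at most three.
\end{proof}

\subsection{Planar Graphs}

Since the ladder is planar, most of the classification carries over.

\begin{theorem}\label{thm:planar}
Let $\cG$ be as in theorem~\ref{thm:main}, and let $\cP$ be the class of its planar
members. If $\cG$ contains no double rake, or contains $W(\infty,\infty)$, then
$\val_{\cP}(n)=\Theta(\val_{\cG}(n))$. This applies whenever all forbidden graphs are
connected. If $\cG$ contains any double rake, then $\val_{\cP}(n)=\Omega(\sqrt n)$.
\end{theorem}

\begin{proof}
The graphs used for (b) and (c) above are planar. Suppose that
$W(\infty,\infty)\in\cG$. Build the ladder with $D=h$ on a spider with $k$ legs of
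length $h$, rooted at its center. It has $O(k)$ vertices and value at least $k/2$. Its
branch vertices have pairwise distance at least $h$, only the two roots have degree
more than three, and its cycles are longer than $h$. So each subgraph with at most $h$
vertices embeds in $W(\infty,\infty)$, and the ladder lies in $\cP$.

Next let all forbidden graphs be connected. If one of them is a spider, it embeds in
every double rake. Otherwise none of them embeds in $W(\infty,\infty)$.

Finally, if $\cG$ contains a double rake, it contains the wheels from the proof of
theorem~\ref{thm:main}(a), and hence the cut wheels of example~\ref{ex:cut}.
\end{proof}

The last bound cannot be improved in general. Consider the graphs without three
vertex-disjoint claws. By corollary~\ref{cor:single} their largest value is
$\Theta(n)$. Miltzow's planar visage for Bob, with two paths as its overhead graph, is
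one of them, since deleting its two bottleneck vertices leaves only paths. Within this
class his conjecture is true.

\begin{theorem}\label{thm:claws}
The largest value of a planar graph with at most $n$ vertices and without three
vertex-disjoint claws is $\Theta(\sqrt n)$.
\end{theorem}

\begin{proof}
Take $h=12$. The double rake $W(1,1)$ has no three disjoint claws, so
theorem~\ref{thm:planar} gives the lower bound.

For the upper bound let $G$ be a graph as in the statement, and fix a longest path.
Note that $G$ does not contain $Y$. If at most one vertex is heavy, the proof of
theorem~\ref{thm:main}(c) gives $\val(G)=O(1)$. So let $z$ and $z'$ be heavy. Both have
degree at least $11$. Hence any claw in $G-\{z,z'\}$ could be completed to three
disjoint claws, and so the components of $G-\{z,z'\}$ are paths and cycles.

Let $C$ be a largest of these components, let $N$ be its number of vertices, and put
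$r=\lceil\sqrt N\rceil$. Every play has $B\le3N+2$, and we may assume that $N$ is
large. It suffices to give Alice a strategy under which every play has $A=\Omega(r)$
or $B=O(r)$.

\case{1} Some subpath $I$ of $C$ with $r$ vertices contains no neighbor of one of $z$
and $z'$, say of $z'$. The inner vertices of $I$ have degree two in $G-z$. Let
$R=\lfloor r/300\rfloor$. A ball of radius $4R$ in $G-z$ that meets the middle third
of $I$ lies in a subpath of $I$ with $16R+1$ vertices. So lemma~\ref{lem:balls}
applies to this middle third with $Z=\{z\}$, and Alice can make $R$ moves.

\case{2} Every subpath of $C$ with $r$ vertices contains a neighbor of $z$ and a
neighbor of $z'$. First Alice occupies one of these two vertices. If $C$ is a path,
she starts at $z$.

If $C$ is a cycle, it has four distinct vertices that are, in cyclic order, adjacent
to $z,z',z,z'$. So in a plane drawing $z$ and $z'$ lie on different sides of $C$. A
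shortest path $Q$ from $z$ to $z'$ therefore meets $C$, and all its inner vertices lie
on $C$. Its length is at most $r+1$. Alice starts at an inner vertex $u$ of $Q$. Bob's
start-vertex $v$ satisfies
\[
d(v,z)+d(v,z')\ge d(z,z')=d(u,z)+d(u,z').
\]
By lemma~\ref{lem:race} she can follow $Q$ to one of its ends, say to $z$, in at most
$r$ moves.

In either situation consider the moment at which she is to move from $z$. Each player
has visited at most $r+1$ vertices. Her trail meets $C$ in one subpath if $C$ is a
cycle, and not at all otherwise. Bob's trail meets $C$ in at most two subpaths. So the
unvisited part of $C$ consists of at most three paths, and a longest one $J$ has at
least $4r$ vertices. Choose an end $e$ of $J$ such that Bob's current vertex is not a
neighbor of $e$ in $C$. This is possible: a visited vertex of $C$ adjacent to both
ends of $J$ exists only if $C$ is a cycle with a single visited vertex, and that
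vertex is Alice's start-vertex.

By the assumption of this case, $z$ has a neighbor $x$ on $J$ such that the subpath
$X$ of $J$ from $x$ to $e$ has between $r+1$ and $2r$ vertices. Alice moves to $x$ and
walks towards $e$. If she reaches $e$, then $A>r$. Otherwise Bob has entered $X$, by
round $3r$ at the latest. The only possible neighbors of $X-x$ outside $X$ are $z$,
$z'$ and a visited neighbor of $e$ in $C$. By the choice of $e$ he came from $z'$. So he
can never leave $X$, and $B\le5r+1$.
\end{proof}

One case remains open. Suppose that $\cG$ contains some double rake but not
$W(\infty,\infty)$. Then we know in general only that the largest value of its planar
members lies between $\Omega(\sqrt n)$ and $O(n)$. We do not know whether it always has
one of these two orders.

\begin{thebibliography}{9}

\bibitem{Bod}
H.~L. Bodlaender.
Complexity of path-forming games.
\emph{Theoretical Computer Science}, 110(1):215--245, 1993.

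\bibitem{BK}
H.~L. Bodlaender and T.~Kloks.
Fast algorithms for the Tron game on trees.
Technical Report RUU-CS-90-11, Utrecht University, 1990.

\bibitem{HRUW}
D.~Hoske, J.~Rollin, T.~Ueckerdt and S.~Walzer.
Playing weighted Tron on trees.
arXiv:1412.4100, 2014.

\bibitem{JMO}
M.~Johnson, B.~Martin, J.~J. Oostveen, S.~Pandey, D.~Paulusma, S.~Smith and
E.~J. van Leeuwen.
Complexity framework for forbidden subgraphs I: The framework.
arXiv:2211.12887, 2022.

\bibitem{JKT}
G.~Joret, M.~Kami\'nski and D.~O. Theis.
The Cops and Robber game on graphs with forbidden (induced) subgraphs.
arXiv:0804.4145, 2008.

\bibitem{Mil}
T.~Miltzow.
Tron, a combinatorial game on abstract graphs.
In \emph{Fun with Algorithms (FUN 2012)}, Lecture Notes in Computer Science 7288,
pages 293--304. Springer, 2012. arXiv:1110.3211.

\end{thebibliography}

\end{document}
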